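\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grpG}{\mathbf{G}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\gothg}{\mathfrak{g}}
\newcommand{\inert}{\mathbb{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}

\title{A Short Proof of Local Equivariant Tracking on Matrix Lie Groups\\
for Bounded or Slowly Growing Desired Velocities}
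\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many vehicles can be modelled as fully actuated Lie-Poisson systems on a matrix Lie group, with the kinetic energy as Hamiltonian.
Hampsey, van Goor, Banavar and Mahony proposed an equivariant tracking control for such systems, together with a local asymptotic stability theorem for desired trajectories whose configuration, adjoint map and inverse adjoint map are bounded.
Their proof also uses a bound on the desired velocity.
In this paper, we give a short, self-contained proof of the theorem.
Subtracting the two momentum equations gives the energy balance, and one integration shows that the energy loses a definite fraction of its value in each unit of time.
This yields local exponential stability for bounded desired velocities, and local asymptotic stability under a weaker growth condition that admits velocities of order $\sqrt{t}$.
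Some restriction on the velocity is unavoidable: for a planar rigid body whose desired spin rate is nonnegative and nondecreasing, we show that the growth condition is also necessary.
\end{abstract}

\section{Introduction}

Following a prescribed motion is one of the basic tasks of a controlled mechanical system.
Energy shaping and damping injection supply a natural Lyapunov function for the task, but its derivative is only semi-definite, and the error system usually depends on time.
Convergence therefore needs a further argument.
Bullo and Murray \citep{bullo1999} add a small cross term to the energy to prove exponential stability of their geometric controller.
Welde and Kumar \citep{welde2024} choose a feedforward term that makes the error system autonomous, and then apply the theory of Koditschek \citep{koditschek1989}.

Hampsey \textit{et al.}\ \citep{hampsey2024,hampsey2025} obtained a different control from a semi-direct product structure on the phase space.
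For a quadratic potential, it is analysed in \citep{hampsey2024} by two applications of Barbalat's lemma.
The general tracking theorem is \citep[Theorem 6.2]{hampsey2025}.
Its proof extends the dynamics to an equivariant system, identifies the error as a Lie-Poisson system with time-varying inertia, and invokes a stabilisation theorem for such systems.
That theorem is proved by factoring and differentiating the inertia, and then applying the LaSalle-Yoshizawa theorem and Barbalat's lemma.
The same authors later simplified the argument for $\SE(3)$ \citep{hampsey2026}.
There the error equations are found by direct differentiation, as they will be here, but the derivative of the inertia and both convergence theorems are still used.

In this paper, we prove the general theorem by elementary calculus.
The first step is to measure the momentum error in the body frame, where the inertia is constant and the feedforward term cancels the desired velocity.
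The second is to note that, over a time interval on which the momentum error is small, the restoring force is nearly constant and has a small impulse, and so is itself small.
The energy is then bounded by the dissipation over that interval.
This second step adapts the difference-inequality method of Nakao \citep{nakao1978} for damped evolution equations, including his choice of two instants of small velocity.
The proof needs no semi-direct product, no derivative of a time-varying inertia, no modification of the energy, and no convergence theorem.

One hypothesis needs comment.
The statement of \citep[Theorem 6.2]{hampsey2025} bounds the desired configuration, its adjoint map and the inverse of that map.
A bound on the desired velocity appears only in the proof.
Read with no restriction on that velocity, the statement is false.
For kinetic energy Hamiltonians, and under the bounds in that statement, the contributions of this paper are as follows.
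\begin{enumerate}
\item We prove the full conclusion of the tracking theorem under the growth condition \eqref{eq:growth} on the desired velocity, which is weaker than the bound used in \citep{hampsey2025}.
\item For bounded desired velocity, the same inequality gives local exponential stability.
\item We show that \eqref{eq:growth} is necessary for a family of desired trajectories on $\SE(2)$, so it cannot be dropped.
\end{enumerate}

Section \ref{sec:prelim} fixes notation and Section \ref{sec:lp} recalls the dynamics.
The proof consists of Lemma \ref{lem:error} in Section \ref{sec:error} and Theorem \ref{thm:tracking} in Section \ref{sec:tracking}.
Section \ref{sec:se2} treats the example, and is not needed for the proof.

\section{Preliminaries}
\label{sec:prelim}

Let $\grpG$ be a matrix Lie group with identity $I$ and Lie algebra $\gothg$.
The pairing of $\gothg^\ast$ with $\gothg$ is written $\langle\cdot,\cdot\rangle$, and a star on a linear map denotes its dual.
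Fix Euclidean norms $|\cdot|$ on $\gothg$, on $\gothg^\ast$ and on matrices.
We write $f \lesssim g$ if $f \le Cg$ for a constant $C$ that depends neither on time nor on the point or solution considered.
We write $f \asymp g$ if $f \lesssim g \lesssim f$.

Let $\Ad_Q U = QUQ^{-1}$ and $\ad_V U = VU - UV$, so that $\langle \ad_V^\ast P, V\rangle = 0$.
If $A = \Ad_Q$ and $\dot Q = QV$, then $\ad_{AU} A = A \ad_U$ and $\dot A = A \ad_V$.
The dual identities are
\begin{align}
A^\ast \ad^\ast_{AU} = \ad_U^\ast A^\ast, \qquad \dot A^\ast = \ad_V^\ast A^\ast. \label{eq:identities}
\end{align}

\begin{definition}
A \emph{navigation function} \citep{koditschek1989} is a smooth proper function $\Upsilon : \grpG \to [0,\infty)$ that has exactly one local minimum and whose Hessian is nondegenerate at every critical point.
\end{definition}

Throughout, $\Upsilon$ is a navigation function with its minimum at $I$.
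After subtracting a constant, $\Upsilon(I) = 0$.
Its left-trivialised differential $F : \grpG \to \gothg^\ast$ is defined by $\langle F(Q), U\rangle = \td\Upsilon(Q)[QU]$.

Fix any $c > 0$ such that $I$ is the only critical point in the compact set $K \coloneqq \{\Upsilon \le c\}$.
Such a $c$ exists: nondegenerate critical points are isolated, so $\{\Upsilon \le 1\}$ contains finitely many, and $\Upsilon > 0$ away from $I$.
Then
\begin{align}
\Upsilon(Q) \asymp |Q - I|^2 \asymp |F(Q)|^2 \qquad \text{for } Q \in K. \label{eq:morse}
\end{align}
Near $I$ this is Taylor's formula, since $\Upsilon(\exp U) = \frac12\langle HU,U\rangle + O(|U|^3)$ and $F(\exp U) = HU + O(|U|^2)$ with $H$ positive definite.
On the compact remainder of $K$, all three functions are continuous and positive.

\section{Lie-Poisson Systems}
\label{sec:lp}

Let $\inert : \gothg \to \gothg^\ast$ be a constant, symmetric, positive definite inertia.
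As in \citep[Lemma 6.1]{hampsey2025}, on which the tracking theorem there is built, the Hamiltonian is the kinetic energy $h(P) = \frac12\langle P, \inert^{-1}P\rangle$.
The controlled Lie-Poisson system \citep{marsden1994} on $\grpG \times \gothg^\ast$ is
\begin{align}
\dot Q = QV, \qquad \dot P = \ad_V^\ast P + \tau, \qquad V = \inert^{-1}P, \label{eq:system}
\end{align}
where the force $\tau \in \gothg^\ast$ may be chosen freely.

\begin{example}[Dynamics on $\SE(2)$]
\label{ex:se2}
Write elements of $\SE(2)$ and of its Lie algebra as
\[
(e^{i\theta}, x) = \begin{pmatrix} e^{i\theta} & x \\ 0 & 1\end{pmatrix}, \qquad
(\Omega, u) = \begin{pmatrix} i\Omega & u \\ 0 & 0\end{pmatrix},
\qquad \theta,\Omega \in \R, \quad x,u \in \mathbb{C}.
\]
The bracket is $[(\Omega,u),(\Omega',u')] = (0,\, i\Omega u' - i\Omega' u)$.
Identifying $\gothg^\ast$ with $\gothg$ by $\langle (m,p),(\Omega,u)\rangle = m\Omega + \operatorname{Re}(\bar p u)$, one finds
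\begin{align}
\ad^\ast_{(\Omega,u)}(m,p) = \big(\operatorname{Im}(\bar p u),\, -i\Omega p\big). \label{eq:se2_coad}
\end{align}
The function $\Upsilon = 1 - \cos\theta + \frac12|x|^2$ is a navigation function, and $F = (\sin\theta,\, e^{-i\theta}x)$.
\end{example}

\section{Error Systems}
\label{sec:error}

Let $(Q_d,P_d)$ be a desired trajectory, that is, a solution of \eqref{eq:system} for $t \ge 0$ with velocity $V_d$ and continuous input $\tau_d$.
Put
\[
A \coloneqq \Ad_{Q_d}, \qquad \tilde P \coloneqq P - P_d, \qquad \tilde V \coloneqq V - V_d = \inert^{-1}\tilde P.
\]
The error variables of \citep{hampsey2025} are
\begin{align}
Q_E \coloneqq QQ_d^{-1}, \qquad P_E \coloneqq (A^\ast)^{-1}\tilde P, \qquad V_E \coloneqq A\tilde V = A\inert^{-1}A^\ast P_E. \label{eq:error}
\end{align}
Given a positive definite damping $\calR : \gothg \to \gothg^\ast$, the equivariant tracking control is
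\begin{subequations}
\label{eq:control}
\begin{align}
\tau &= \tau_d - \ad^\ast_{\tilde V}P_d + A^\ast\tau_E, \label{eq:input}\\
\tau_E &= -\ad^\ast_{AV_d}P_E - \calR V_E - F(Q_E). \label{eq:feedback}
\end{align}
\end{subequations}
Here \eqref{eq:input} is the input transformation \citep[Eq.~(20)]{hampsey2025} written out using \eqref{eq:identities}, and \eqref{eq:feedback} is the feedback of \citep[Theorem 6.2]{hampsey2025}.
Define the energy
\[
\calL \coloneqq h(\tilde P) + \Upsilon(Q_E).
\]
This is the Lyapunov function of \citep{hampsey2025}, with the kinetic term written in the body frame.
That form is the one used by Bullo and Lewis \citep{bullo2005}, and it appears for $\SO(3)$ in \citep[Section 7]{hampsey2025}.

\begin{lemma}
\label{lem:error}
Along solutions of \eqref{eq:system} with the control \eqref{eq:control},
\begin{gather}
\dot Q_E = Q_EV_E, \qquad \dot P_E = \ad^\ast_{V_E}P_E + \tau_E, \label{eq:error_sys}\\
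\dot{\calL} = -\langle \calR V_E, V_E\rangle. \label{eq:energy}
\end{gather}
\end{lemma}

\begin{proof}
First, $\dot Q_E = Q(V - V_d)Q_d^{-1} = Q_EV_E$.
Subtracting the two momentum equations and using \eqref{eq:input} gives
\begin{align}
\dot{\tilde P} = \ad_V^\ast\tilde P + A^\ast\tau_E. \label{eq:difference}
\end{align}
Since $\tilde P = A^\ast P_E$, the left side equals $\ad^\ast_{V_d}\tilde P + A^\ast\dot P_E$ by \eqref{eq:identities}.
Hence $A^\ast\dot P_E = \ad^\ast_{\tilde V}\tilde P + A^\ast\tau_E = A^\ast(\ad^\ast_{V_E}P_E + \tau_E)$, which proves \eqref{eq:error_sys}.

Now substitute \eqref{eq:feedback} into \eqref{eq:difference}.
As $A^\ast\ad^\ast_{AV_d}P_E = \ad^\ast_{V_d}\tilde P$, the desired velocity cancels:
\begin{align}
\dot{\tilde P} = \ad^\ast_{\tilde V}\tilde P - A^\ast\big(\calR V_E + F(Q_E)\big). \label{eq:body}
\end{align}
Pairing with $\tilde V$ gives $\ddt h(\tilde P) = -\langle\calR V_E,V_E\rangle - \ddt\Upsilon(Q_E)$, which is \eqref{eq:energy}.
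\end{proof}

By \eqref{eq:error}, $V_E$ is the derivative of $h(A^\ast P_E)$ with respect to $P_E$.
Thus \eqref{eq:error_sys} also recovers the observation of \citep{hampsey2025} that the error is a Lie-Poisson system with a time-varying Hamiltonian.

\section{Tracking Control for Lie-Poisson Systems}
\label{sec:tracking}

The desired velocity enters the analysis only through
\[
w(t) \coloneqq \int_t^{t+1}\big(1 + |V_d(s)|\big)^2\,\td s.
\]

\begin{theorem}
\label{thm:tracking}
Consider the system \eqref{eq:system} with the control \eqref{eq:control}, and assume that $Q_d$, $\Ad_{Q_d}$ and $\Ad_{Q_d^{-1}}$ are bounded.
Then the equilibrium $(I,0)$ of the error system \eqref{eq:error_sys} is uniformly stable.
There is a constant $\kappa > 0$ such that every solution with $\calL(t_0) \le c$ exists for all $t \ge t_0$ and satisfies
\begin{align}
\Big(1 + \frac{\kappa}{w(t)}\Big)\,\calL(t+1) \le \calL(t). \label{eq:contraction}
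\end{align}
If
\begin{align}
\sum_{n=0}^\infty \frac{1}{w(n)} = \infty, \label{eq:growth}
\end{align}
then $(I,0)$ is locally asymptotically stable, and $Q - Q_d \to 0$ and $P - P_d \to 0$ along all these solutions.
In particular this holds if $V_d$ is bounded, and in that case $(I,0)$ is locally exponentially stable.
\end{theorem}

\begin{proof}
Write $F(t)$ for $F(Q_E(t))$.
The bounds on $A$ and $A^{-1}$ give $|P_E| \asymp |\tilde P| \asymp |V_E|$.
In particular, $\calL(t_0) \le c$ holds on a neighbourhood of $(I,0)$ that does not depend on $t_0$.
By \eqref{eq:energy}, $\calL$ is nonincreasing, so $Q_E$ stays in the compact set $K$ and $|P_E| \lesssim 1$.
The solution therefore exists for all $t \ge t_0$, and by \eqref{eq:morse},
\begin{align}
\calL \asymp |P_E|^2 + |Q_E - I|^2 \asymp |P_E|^2 + |F|^2. \label{eq:equivalence}
\end{align}
This proves uniform stability.
Since the derivative of the map $F$ is bounded on $K$, equations \eqref{eq:error_sys} and \eqref{eq:feedback} also give
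\begin{align}
|\dot P_E + F| + |\dot F| \lesssim (1 + |V_d|)\,|P_E|. \label{eq:rates}
\end{align}

Fix $t \ge t_0$ and let $\delta \coloneqq \int_t^{t+1}(1 + |V_d|)\,|P_E|\,\td s$.
Let $a$ and $b$ minimise $|P_E|$ on the first and last thirds of $[t,t+1]$, respectively.
Then $|P_E(a)|, |P_E(b)| \le 3\delta$ and $b - a \ge \frac13$.
Integrating the derivative of $s \mapsto P_E(s) - (b-s)F(s)$ yields
\[
(b-a)F(a) = P_E(a) - P_E(b) + \int_a^b\big(\dot P_E + F - (b-s)\dot F\big)\,\td s,
\]
so $|F(a)| \lesssim \delta$ by \eqref{eq:rates}.
Using monotonicity, \eqref{eq:equivalence}, the Cauchy-Schwarz inequality and \eqref{eq:energy} in turn,
\[
\calL(t+1) \le \calL(a) \lesssim \delta^2 \le w(t)\int_t^{t+1}|P_E|^2\,\td s \lesssim w(t)\big(\calL(t) - \calL(t+1)\big).
\]
This is \eqref{eq:contraction}.

Under \eqref{eq:growth} the product $\prod_{n \ge t_0}(1 + \kappa/w(n))$ is infinite, so iterating \eqref{eq:contraction} gives $\calL \to 0$.
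If $V_d$ is bounded, then $w \le \bar w$ for a constant $\bar w$, and $\calL(t) \le (1 + \kappa/\bar w)^{-\lfloor t - t_0\rfloor}\calL(t_0)$.
The remaining claims follow from \eqref{eq:equivalence}, because $Q - Q_d = (Q_E - I)Q_d$ and $P - P_d = A^\ast P_E$ with $Q_d$ and $A$ bounded.
\end{proof}

\begin{remark}
\label{rem:growth}
Condition \eqref{eq:growth} holds whenever $|V_d(t)| = O(\sqrt t)$ as $t \to \infty$, since then $w(n) = O(n)$.
It is needed only for convergence of the configuration: the solutions in Theorem \ref{thm:tracking} satisfy $P - P_d \to 0$ without it.
Indeed, $|\tilde P|^2$ is integrable by \eqref{eq:energy}, and $\dot{\tilde P}$ is bounded by \eqref{eq:body}.
Hence $|\tilde P|^3$ has an integrable derivative and tends to a limit, which must be zero.
This use of the cube is due to Tao \citep{tao1997}.
\end{remark}

\section{Pose Control on $\SE(2)$}
\label{sec:se2}

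We now show that \eqref{eq:growth} cannot be removed.
In the notation of Example \ref{ex:se2}, let $\inert$ and $\calR$ be the identity.
Let the desired motion be a spin about the origin at a rate $\omega(t) = \dot\theta_d(t)$, so that
\[
Q_d = (e^{i\theta_d},0), \qquad P_d = V_d = (\omega,0), \qquad \tau_d = (\dot\omega,0).
\]
Then $Q_d$ is bounded and $A(\Omega,u) = (\Omega, e^{i\theta_d}u)$ is orthogonal.
All the hypotheses in the statement of \citep[Theorem 6.2]{hampsey2025} therefore hold, whatever the choice of $\omega$.

Here $V_E = P_E$ and $AV_d = (\omega,0)$.
By \eqref{eq:se2_coad}, the curve $Q_E = (1,x)$, $P_E = (0,y)$ solves the closed-loop error system exactly when
\begin{align}
\dot x = y, \qquad \dot y = -(1 - i\omega)y - x. \label{eq:linear}
\end{align}
For $\omega = 2\sinh t$, substitution shows that
\[
x = \varepsilon\exp(ie^{-t}), \qquad y = -ie^{-t}x
\]
is a solution for every $\varepsilon > 0$.
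It starts as near to the equilibrium as one likes, yet its position error satisfies $|x| = \varepsilon$ for all time.
The next result identifies exactly which monotone spin rates can be tracked.

\begin{proposition}
\label{prop:sharp}
In this example, let $\omega : [0,\infty) \to [0,\infty)$ be continuously differentiable and nondecreasing.
Then $(I,0)$ is locally asymptotically stable if and only if \eqref{eq:growth} holds.
\end{proposition}

\begin{proof}
Sufficiency is Theorem \ref{thm:tracking}.
Suppose that the series converges, and put $\beta \coloneqq (1 - i\omega)^{-1}$, so that
\[
\operatorname{Re}\beta = |\beta|^2 = \frac{1}{1+\omega^2}, \qquad |\dot\beta| = \ddt\arctan\omega.
\]
By monotonicity, $|\beta|^2 \le 2/w(n)$ on $[n+1,n+2]$.
Thus $|\beta|^2$ and $|\dot\beta|$ are both integrable, and we may choose $T$ with $\int_T^\infty(3|\beta|^2 + |\dot\beta|)\,\td t \le \frac12$.

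Take the solution of \eqref{eq:linear} with $x(T) = 1$ and $y(T) = 0$.
Since $|x|^2 + |y|^2$ is nonincreasing, $|x|,|y| \le 1$ for $t \ge T$.
On that interval, $z \coloneqq x + \beta y$ satisfies $|z| \le 2$ and
\[
\dot z = -\beta z + (\beta^2 + \dot\beta)y, \qquad z(T) = 1.
\]
Hence $\ddt|z| \ge -3|\beta|^2 - |\dot\beta|$ as long as $z \ne 0$, and so $|z| \ge \frac12$ for all $t \ge T$.
Thus $(x,y)$ does not tend to zero.
As \eqref{eq:linear} is linear, this solution extends to all $t \ge 0$.
Its small nonzero multiples are arbitrarily near the equilibrium at any given initial time, and none of them tends to zero.
\end{proof}

For $\omega = (1+t)^\alpha$ with $\alpha \ge 0$, local asymptotic stability therefore holds precisely when $\alpha \le \frac12$.
In particular it fails for $\alpha = 1$, where the desired motion is driven by a constant torque.

\section{Conclusion}

In this paper, we have derived the equivariant tracking theorem of \citep{hampsey2025} from an energy balance in the body frame and one integration over a unit time interval.
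For kinetic energy Hamiltonians, with $Q_d$, $\Ad_{Q_d}$ and $\Ad_{Q_d^{-1}}$ bounded, the resulting inequality gives local asymptotic stability under the growth condition \eqref{eq:growth}, and local exponential stability when the desired velocity is bounded.
The example on $\SE(2)$ shows that a restriction on the desired velocity is needed, and that the exponent in the admissible growth rate $\sqrt t$ cannot be increased in general.

\end{document}
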